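\documentclass[10pt]{llncs}
\usepackage{amsmath,amsfonts}
\newtheorem{fact}{Fact}
\newcommand{\zo}{\{0,1\}}
\newcommand{\loss}{{\rm loss}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\prob}{{\rm Prob}}

\title{On the cost of generating many independent random strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
It is shown that when many random and pairwise independent strings are
generated from two $n$-bit strings $x$ and $y$, the dependency $\alpha$ of
the inputs has to be paid only once, and not once for each output. If
$K(x \mid y)$ and $K(y \mid x)$ are at least $m+O(\log n)$, one can compute
$L$ strings of length $m$ whose losses of Kolmogorov complexity, beyond
$2\log L+O(\log n)$ bits each, add up to at most $\alpha$. Both terms are
necessary. In particular, if each output may lose $d$ bits, with $d$ roughly
between $\alpha$ and $m/2$, the number of strings that can be generated is
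$2^{(d-\alpha)/2}$ up to a polynomial factor. For inputs with constant
randomness rate, this number is attained in polynomial time per string when
$d$ is at most a small constant times $n$. The bound on the total loss is
attained in polynomial time when $L$ is polynomial and $\alpha$ is at most a
small constant times $n/\log^3 n$.
\end{abstract}

\section{Introduction}

This paper investigates how much is lost when the randomness of two strings
is spread over many strings. Randomness is measured by the Kolmogorov
complexity $K$. Two strings are at most $\alpha$-dependent if conditioning
either one on the other lowers its complexity by at most $\alpha$. They are
considered independent when $\alpha=O(\log n)$, where $n$ is their length.

Zimand~\cite{zim09} showed that from two strings $x$ and $y$ that have
complexity $s$ and are at most $\alpha$-dependent, one can compute $L=n^k$
strings of length about $s/3$. Each is random up to $\alpha+O(\log n)$ bits,
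and they are at most $\alpha+(2k+O(1))\log n$-dependent with each other and
with the inputs. For random inputs he obtained a similar result, with $3k$ in
place of $2k$, using the strings $x+i\cdot y$ in GF$[2^n]$. He later proved
that the term $\alpha$ cannot be avoided if there are only one or two
outputs, and he raised the length of a single output to
$s-O(\log n)$~\cite{zim10a}. He also proved that the largest set of pairwise
at most $d$-dependent strings has $2^d$ elements, up to a polynomial
factor~\cite{zim10b}.

These results bound the damage to each output separately, although the inputs
have only $\alpha$ bits in common. For a list $z_1,\ldots,z_L$ of $m$-bit
outputs, let the \emph{loss} of $z_i$ be the largest value of
$m-K(z_i \mid w)$, where $w$ is one of the inputs or an earlier output.
Outputs with small loss are random, independent of each input, and pairwise
independent. We consider two questions.
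\smallskip

\emph{Question 1.} Must every output pay for the dependency of the inputs?
How small can the \emph{total} loss be made?
\smallskip

\emph{Question 2.} How many strings can be generated if each of them may lose
$d$ bits?
\smallskip

Question 2 is a quantitative form of a question in~\cite{zim09}. We have not
found Question 1 in the literature. With the strings $x+i\cdot y$, every
output may have to pay. If $x$ and $y$ agree in their first $\alpha$ bits,
then $y$ and $i$ reveal the first $\alpha$ bits of $x+i\cdot y$, for all $i$.
Our first result shows that this can be avoided.
\smallskip

\emph{Theorem 1.} (Informal statement.) For all $m$ and $L \le 2^n$ there is
a computable function that outputs $L$ strings of length $m$ with the
following property. If $x$ and $y$ are at most $\alpha$-dependent and
$K(x \mid y), K(y \mid x) \geq m+O(\log n)$, then any $t$ outputs have total
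loss at most
\[
\alpha+t\big(\log (L^2/t)+O(\log n)\big).
\]

Thus, in a list of polynomial size, all but $\alpha/\log n$ of the strings
are random and pairwise independent within $O(\log n)$. The length cannot be
increased by more than $\log L + O(\log n)$ without every output losing the
excess, because $K(z_i \mid x)\le K(y \mid x)+\log L+O(\log n)$. Our second
result shows that the bound is also optimal.
\smallskip

\emph{Theorem 2.} (Informal statement.) Let $t\le L/2$ and $\alpha \le n$,
and suppose that $\alpha/t+\log(L^2/t)\le m/2$. For every computable function
with $L$ outputs of length $m$, there are inputs of complexity about
$n-\alpha$ or more, with dependency at most $\alpha+O(\log n)$, on which $t$
outputs each lose at least $\alpha/t+\log(L^2/t)-O(\log n)$ bits.
\smallskip

Taking $t=1$ answers Question 2. For $d$ roughly between $\alpha$ and $m/2$,
the number is $2^{(d-\alpha)/2}$ up to a polynomial factor. So even from
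independent inputs one can generate only the \emph{square root} of the number
of pairwise at most $d$-dependent strings that exist, and the coefficient
$2k$ in~\cite{zim09} is the best possible. The full count $2^d$
of~\cite{zim10b} reappears for $t=L/2$, that is, when about half of the
outputs may be discarded.

The function in Theorem 1 is found by exhaustive search. For inputs of linear
complexity we give efficient constructions.
\smallskip

\emph{Theorem 3.} (Informal statement.) Suppose that $K(x),K(y)\ge\delta n$.
Let $\gamma>0$ be any constant and let $\eta>0$ be a small enough constant.
There are lists of strings of length $(1-\gamma)\delta n$, each string
computable in polynomial time, with either of the following properties.

(a) For a value $t$ fixed in advance, with $t\log(nL)\le\eta n$, and for
$\alpha\le\eta n$, fewer than $t$ outputs lose more than
$\alpha/t+2\log L+O(\log n)$ bits.

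(b) For polynomial $L$ and $\alpha\le\eta n/\log^3 n$, and for all $t$ at
once, any $t$ outputs have total loss at most $\alpha+t(2\log L+O(\log n))$.
\smallskip

We do not know whether (b) holds for $\alpha$ linear in $n$.

The closest earlier work on lists concerns a single input string. There, a
list of $t$ candidates can be made to contain \emph{one} string whose
randomness deficiency is of order $1/t$ times its length, and this order is
optimal~\cite{vv02,zim11,bch20}. Seeded extractors give lists in which a
large \emph{fraction} of the strings are random. Also, if one extracted
string is cut into $L$ blocks, then the deficiencies of the blocks add up to
at most that of the string, up to logarithmic terms, but the blocks shrink as
$L$ grows. In our results the length of the outputs does not depend on $L$,
the list may be far longer than the input, and all pairs are controlled
together.

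The upper bounds use balanced tables, following~\cite{fhpvw06,zim09}. We let
the tested set of colors vary with the row or the column, an idea taken from
the rainbow balanced tables of~\cite{zim10a}. The new requirement is balance
with respect to a whole forest of such tests. The lower bound uses a sparse
random graph on the set of possible outputs. Theorem 3 relies on the recent
low-error two-source extractor of Li~\cite{li26} (see also Doron and
Goodman~\cite{dg26}). Used directly, such an extractor bounds the loss of one
output by $\alpha$. We use it to produce seeds, as Shaltiel does
in~\cite{sha06}, and we apply one seeded extractor with many correlated
seeds, as in~\cite{nz96,xz25}.

Sections~\ref{s:prelim} and~\ref{s:indep} fix the notation, and
Section~\ref{s:tables} constructs the tables. Section~\ref{s:many} contains
the proofs of Theorems 1 and 2, and Section~\ref{s:poly} contains the proof
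of Theorem 3.

\subsection{Preliminaries}
\label{s:prelim}

Logarithms are in base 2, and $[L]=\{1,\ldots,L\}$. We write $K(u)$,
$K(u \mid v)$ and $K(u,v)$ for the plain complexity of a string, of a string
conditioned by another, and of a pair. Fewer than $2^{j+1}$ strings $u$
satisfy $K(u \mid v)\le j$, and they can be enumerated from $v$ and $j$. For
strings of length at most $n$, the Symmetry of Information
Theorem~\cite{zl70} gives
\begin{equation}
\label{e:sym}
|K(u,v)-K(u)-K(v \mid u)|=O(\log n).
\end{equation}

The inputs have length $n$, which is assumed to be sufficiently large. The
output length $m\le n$ and the number of outputs $L\le 2^n$ are computable
functions of $n$. In bounds on Kolmogorov complexity, the constant in
$O(\log n)$ depends only on the universal machine. The threshold beyond which
$n$ is sufficiently large may depend on all the functions involved.

We use one form of the Chernoff bound. If $X$ is a sum of independent $0/1$
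random variables, then
\begin{equation}
\label{e:chernoff}
\prob[X\ge R]\le 2^{-R}\qquad\mbox{for every } R\ge 6\,{\rm E}[X].
\end{equation}

\subsection{Independent strings}
\label{s:indep}

\begin{definition}
(a) Let $\alpha\ge0$. The strings $u$ and $v$ are at most $\alpha$-dependent
if $K(u)-K(u \mid v)\le\alpha$ and $K(v)-K(v \mid u)\le\alpha$.

(b) For inputs $x,y$ and outputs $z_1,\ldots,z_L\in\zo^m$, let
\[
\loss(i)=m-\min\big\{K(z_i \mid w) : w\in\{x,y,z_1,\ldots,z_{i-1}\}\big\}.
\]
\end{definition}

\begin{lemma}
\label{l:loss}
Suppose that $\loss(i)\le d$ for all $i\in J$. Then $K(z_i)\ge m-d-O(1)$ for
all $i\in J$. Moreover, these strings are at most $d+O(\log n)$-dependent
with $x$, with $y$, and with each other.
\end{lemma}
\begin{proof}
Let $i\in J$, and let $w$ be an input or an earlier output. Then
$K(z_i)\ge K(z_i \mid w)-O(1)\ge m-d-O(1)$, and
$K(z_i)-K(z_i \mid w)\le d+O(1)$. The bound on $K(w)-K(w \mid z_i)$ follows
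from~(\ref{e:sym}).~\qed
\end{proof}

\subsection{Balanced tables}
\label{s:tables}

Let $N=2^n$ and $M=2^m$, and identify $[N]$ with $\zo^n$ and $[M]$ with
$\zo^m$. A \emph{table} is a function $T:[N]\times[N]\rightarrow[M]^L$. Thus
the cell in row $x$ and column $y$ holds a list of $L$ \emph{colors}. A
\emph{rectangle} is a set of cells $B_1\times B_2$, with $B_1$ and $B_2$
nonempty.

\begin{definition}
(a) A \emph{test} assigns a set $A(w,d)\subseteq[M]$ of size at most
$2^{1-d}M$ to each $d\in\{0,\ldots,m\}$ and each $w$ that is a row, a column,
or a color.

(b) A \emph{pattern} $\pi$ consists of a nonempty set $I\subseteq[L]$ and,
for each $i\in I$, a \emph{parent}
$p(i)\in\{{\rm row},{\rm column},1,\ldots,i-1\}$ and a \emph{level}
$d_i\in\{0,\ldots,m\}$. Its size is $|\pi|=|I|$ and its weight is
$\wt(\pi)=\sum_{i\in I}d_i$.

(c) Put $z_{\rm row}=x$ and $z_{\rm column}=y$. A cell $(x,y)$ holding the
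list $(z_1,\ldots,z_L)$ \emph{matches} $\pi$, with respect to a test, if
$z_i\in A(z_{p(i)},d_i)$ for all $i\in I$.
\end{definition}

The \emph{complexity test} is given by $A(w,0)=[M]$ and
$A(w,d)=\{z : K(z \mid w)\le m-d\}$ for $d\ge1$. If $0\le
d_i\le\max(\loss(i),0)$ for all $i\in I$, then the cell matches a pattern
with these levels with respect to the complexity test. Indeed, we can take
for $p(i)$ a parent that attains the minimum in the definition of $\loss(i)$.

Let $\lambda_t=\log(64nL^2/t)$. We say that a cell is \emph{$a$-spoiled}, for
a given test, if it matches some pattern $\pi$ with
$\wt(\pi)\ge a+|\pi|\lambda_{|\pi|}$.

\begin{definition}
A table is \emph{forest balanced} if for every test, every
$a\in\{0,\ldots,2n\}$ and every rectangle $B_1\times B_2$, the number of
$a$-spoiled cells in the rectangle is less than
\[
6\cdot2^{-a}|B_1||B_2|+5nM(|B_1|+|B_2|+M).
\]
\end{definition}

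\begin{lemma}
\label{l:exist}
Forest balanced tables exist.
\end{lemma}
\begin{proof}
Choose all the colors in all the cells independently and uniformly. Fix a
test, a cell and a pattern $\pi$ of size $t$, and reveal the colors of the
cell in order. Each parent is known before its child, so the cell matches
$\pi$ with probability at most $2^{t-\wt(\pi)}$. The number of patterns of
size $t$ is at most $\binom{L}{t}(L+1)^t(m+1)^t\le(4enL^2/t)^t$. Hence the
cell is $a$-spoiled with probability at most
\[
\sum_{t\ge1}(4enL^2/t)^t\,2^{t-a-t\lambda_t}
=2^{-a}\sum_{t\ge1}(e/8)^t<2^{-a}.
\]

Now fix the sizes $b_1=|B_1|$ and $b_2=|B_2|$, and let $H=nM(b_1+b_2+M)$.
Different cells are independent. By~(\ref{e:chernoff}), the required bound
fails for a given rectangle, test and $a$ with probability at most $2^{-5H}$.
There are at most $2^H$ rectangles with these sizes and at most $2^H$ values
of $a$. Only the part of the test that concerns $B_1$, $B_2$ and the colors
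matters, and there are at most $2^{(m+1)M(b_1+b_2+M)}\le2^{2H}$ choices for
it. So the table fails to be forest balanced with probability at most
$\sum_{b_1,b_2\ge1}2^{-H}\le\big(\sum_{b\ge1}2^{-nb}\big)^2<1$.~\qed
\end{proof}

In polynomial time we construct tables that are balanced for one pattern at a
time. We need three known results. A distribution has min-entropy at least
$h$ if no string has probability above $2^{-h}$. Two distributions are
$\epsilon$-close if they differ by at most $\epsilon$ on every event.

\begin{fact}[{\cite{guv09}}]
\label{f:guv}
For every constant $\kappa>0$, all $h\le n$ and all $\epsilon>0$, there is a
function $E:\zo^n\times\zo^\ell\rightarrow\zo^{\lfloor(1-\kappa)h\rfloor}$
with $\ell=O(\log(n/\epsilon))$ and the following property. If $X$ has
min-entropy at least $h$ and the seed $U$ is uniform and independent of $X$,
then $E(X,U)$ is $\epsilon$-close to uniform. The function is computable in
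time polynomial in $n$ and $\log(1/\epsilon)$.
\end{fact}

\begin{fact}[{\cite[Th.~1.5]{li26}}]
\label{f:li}
For every constant $\rho>0$ there are $\beta>0$ and a polynomial-time
computable function $F:\zo^n\times\zo^n\rightarrow\zo^{\lfloor\beta n\rfloor}$
such that $F(X,Y)$ is $2^{-\beta n}$-close to uniform whenever $X$ and $Y$
are independent and have min-entropy at least $\rho n$.
\end{fact}

\begin{fact}[{\cite[Cor.~4.3]{fk18}}]
\label{f:fk}
For all $\nu$, $W$ and $\epsilon>0$, there is a generator that stretches
$O(\log(\nu W/\epsilon)\log^2\nu)$ uniform bits to $\nu$ bits, in time
polynomial in $\nu$ and $\log(W/\epsilon)$, with the following property. For
every oblivious read-once branching program of width $W$ that reads $\nu$
bits in any order, the acceptance probabilities on the generator's output and
on uniform bits differ by at most $\epsilon$.
\end{fact}

Fix rational constants $0<\delta,\gamma<1$. For the next lemma and for
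Section~\ref{s:poly}, let
\[
s=\lfloor\delta n\rfloor,\qquad g=\lfloor\gamma\delta n/8\rfloor,\qquad
m=\lfloor(1-\gamma)\delta n\rfloor\le s-7g .
\]

\begin{lemma}
\label{l:poly}
Consider either of the following classes of patterns, where $\zeta>0$ is a
small enough constant depending on $\delta$ and $\gamma$, and in case (2)
also on $k$.
\begin{itemize}
\item[(1)] The patterns of size at most $t$ whose levels are at most $D_0$.
Here $t$, $D_0$ and $L$ are computable in time polynomial in $n$, with
$D_0\ge\log(nL)$ and $tD_0\le\zeta n$.
\item[(2)] The patterns of weight at most $\zeta n/\log^3n$. Here $L=n^k$.
\end{itemize}
There is a table whose $i$-th color in the cell $(x,y)$ is computable from
$x,y,i$ in polynomial time, and which has the following property. For every
test, every pattern $\pi$ in the class, and every rectangle with
$|B_1|,|B_2|\ge2^{s-g}$, the fraction of cells in the rectangle that match
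$\pi$ is at most $2^{4|\pi|-\wt(\pi)}$.
\end{lemma}

\begin{proof}
In case (1) let $\Delta=tD_0$. In case (2) let
$\Delta=D_0=\lfloor\zeta n/\log^3n\rfloor$. In both cases the patterns have
weight at most $\Delta$ and levels at most $D_0$, and we may assume that
$\Delta\le g$. Let $m'=s-5g$. The table is built from four functions.
\begin{itemize}
\item $F:[N]\times[N]\rightarrow\zo^q$ is a truncation of the function in
Fact~\ref{f:li} for $\rho=\gamma\delta/9$, with
$q=\min(\lfloor\beta n\rfloor,g)$. In a rectangle with both sides at least
$2^g$, each value of $F$ occupies a fraction at most
$2^{-q}+2^{-\beta n}\le2^{1-q}$ of the cells.
\item $E_0$ is given by Fact~\ref{f:guv}. It extracts $m'$ bits from $n$-bit
sources of min-entropy $s-g$, with error $2^{-\Delta}$. Its seeds have length
$O(\Delta)$.
\item $E_1$ is given by Fact~\ref{f:guv}. It extracts $m$ bits from $2m'$-bit
sources of min-entropy $m'-g$, with error $2^{-D_0}$. Its seeds have length
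$\ell=O(D_0)$, and by padding we assume that $\ell\ge\log L$.
\item $G$ maps a string $v$ to $L$ seeds $\rho_1,\ldots,\rho_L$ for $E_1$. In
case (1), $v$ lists the coefficients of a polynomial of degree less than $2t$
over GF$[2^\ell]$, and the seeds are its values at $L$ distinct points. Then
$|v|=O(\Delta)$. In case (2), $G$ is the generator of Fact~\ref{f:fk} for
$\nu=L\ell$, width $2^{\ell(\log L+1)+1}$ and error $2^{-\Delta}$. Then
$|v|=O(\Delta\log^3n)$.
\end{itemize}
If $\zeta$ is small enough, a string $\omega\in\zo^q$ can be cut into two
seeds $\sigma_1,\sigma_2$ for $E_0$, an input $v$ for $G$, and some unused
bits. Given $x$, $y$ and $\omega$, we define
\[
u_1=E_0(x,\sigma_1),\qquad u_2=E_0(y,\sigma_2),\qquad
z_i=E_1(u_1u_2,\rho_i),
\]
where $(\rho_1,\ldots,\rho_L)=G(v)$. The cell $(x,y)$ of the table holds the
list obtained for $\omega=F(x,y)$.

Fix a test, a pattern $\pi$ and a rectangle as in the statement. Choose
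$(x,y)$ uniformly in $B_1\times B_2$. Let $P_0$ be the probability of a match
when $\omega=F(x,y)$. Let $P_1$ be this probability when $\omega$ is uniform
and independent of $(x,y)$. Let $P_2$ be this probability when, in addition,
$G(v)$ is replaced by $L$ independent uniform seeds.
\smallskip

\emph{Step 1: $P_0\le2P_1+2^{1-2g}$.} Fix $\omega$, $u_1$ and $u_2$. This
fixes all the $z_i$. Let $X$ be the set of $x\in B_1$ with
$E_0(x,\sigma_1)=u_1$, and let $Y$ be the set of $y\in B_2$ with
$E_0(y,\sigma_2)=u_2$. Each condition in $\pi$ now involves only $x$, only
$y$, or neither. So the pairs in $X\times Y$ that match $\pi$ using $\omega$
form a product set $R=R(\omega,u_1,u_2)$. We have
\[
P_1|B_1||B_2|=2^{-q}\sum|R|,\qquad
P_0|B_1||B_2|=\sum|\{(x,y)\in R : F(x,y)=\omega\}|,
\]
where both sums are over $\omega$, $u_1$ and $u_2$. If both sides of $R$ have
size at least $2^g$, its term in the second sum is at most $2^{1-q}|R|$.
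Otherwise its term is at most $|R|\le2^g(|X|+|Y|)$. The terms of the latter
kind add up to at most
\[
2^{q+g+m'}(|B_1|+|B_2|)\le2^{q+g+m'+1-(s-g)}|B_1||B_2|
\le2^{1-2g}|B_1||B_2|.
\]

\emph{Step 2: $P_1\le P_2+2^{-\Delta}$.} Fix $x$, $y$, $\sigma_1$ and
$\sigma_2$. A match is now an event that depends only on the seeds $\rho_i$.
In case (1) it depends on at most $2t$ of them, and these are independent and
uniform.

In case (2), join each $i\in I$ to $p(i)$ whenever $p(i)$ is an index. Every
vertex has at most one smaller neighbor, so this graph on $[L]$ is a forest.
Each condition in $\pi$ involves one vertex or the two ends of an edge. Every
tree has a vertex whose removal leaves components of at most half its size. A
branching program processes a tree by reading and storing the seed of such a
vertex, processing the components recursively, and then forgetting that seed.
When the second end of an edge is read, the first end is still stored, so all
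the conditions can be checked. The program stores at most $\log L+1$ seeds,
and one more bit to record a failure. Therefore Fact~\ref{f:fk} applies.
\smallskip

\emph{Step 3: $P_2\le3^{|\pi|}2^{-\wt(\pi)}+3|\pi|2^{-\Delta}$.} Call
$u\in\zo^{2m'}$ \emph{bad for} a set $A\subseteq[M]$ if, for a uniform seed
$U$,
\[
\prob[E_1(u,U)\in A]>|A|/M+2^{-D_0}.
\]
Fewer than $2^{m'-g}$ strings are bad for $A$, since otherwise the uniform
distribution on them would contradict the choice of $E_1$. For each $i\in I$
we exclude one event.

If $p(i)={\rm row}$, the event is that $u_1u_2$ is bad for $A(x,d_i)$. Given
$x$ and $\sigma_1$, the string $u_2$ is $2^{-\Delta}$-close to uniform. So
this event has probability at most $2^{-g}+2^{-\Delta}$. The case
$p(i)={\rm column}$ is symmetric.

If $p(i)$ is an index, the event is that $u_1u_2$ is bad for $A(z,d_i)$ for
some color $z$. This concerns at most $2^{m+m'-g}\le2^{2m'-g}$ strings, and
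$u_1u_2$ is $2\cdot2^{-\Delta}$-close to uniform. So the probability is at
most $2^{-g}+2\cdot2^{-\Delta}$.

Together, the excluded events have probability at most $3|\pi|2^{-\Delta}$.
Fix $x,y,\sigma_1,\sigma_2$ for which none of them occurs, and reveal the
independent seeds in order. Given the earlier seeds, the condition for
$i\in I$ holds with probability at most
$2^{1-d_i}+2^{-D_0}\le3\cdot2^{-d_i}$. This completes Step 3.
\smallskip

Since $\wt(\pi)\le\Delta\le g$, the three steps give
\[
P_0\le\big(2\cdot3^{|\pi|}+6|\pi|+4\big)2^{-\wt(\pi)}
\le2^{4|\pi|-\wt(\pi)},
\]
as required.~\qed
\end{proof}

\section{Generating many strings with small total loss}
\label{s:many}

We begin with the formal version of Theorem 1.

\begin{theorem}
\label{t:upper}
There is a constant $c$ such that for all computable $m\le n$ and $L\le2^n$
there is a computable function $f$, mapping two $n$-bit strings to $L$
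strings of length $m$, with the following property. For every sufficiently
large $n$ and every $\alpha\ge0$, if

(i) $K(x \mid y)\ge m+c\log n$,

(ii) $K(y \mid x)\ge m+c\log n$, and

(iii) $x$ and $y$ are at most $\alpha$-dependent,

\noindent then for every $t\in[L]$,

(a) $\sum_{i\in I}\loss(i)\le\alpha+t(\log(L^2/t)+c\log n)$ for every set $I$
of $t$ indices, and

(b) fewer than $t$ outputs have loss greater than
$\alpha/t+\log(L^2/t)+c\log n$.
\end{theorem}

\begin{proof}
Being forest balanced is a decidable property. By Lemma~\ref{l:exist}, we can
compute from $n$ the first forest balanced table $T$. Let $f(x,y)=T(x,y)$.

We may assume that $\alpha\le n+O(1)$. Let $t_1=K(x)$, $t_2=K(y)$, and
$B_j=\{u\in\zo^n : K(u)\le t_j\}$ for $j=1,2$. Then $|B_j|<2^{t_j+1}$. We use
the complexity test.

Suppose that $(x,y)$ is $a$-spoiled, where $a\le2n$. The sets $B_1$, $B_2$
and $A(w,d)$ are enumerable, and a match persists when these sets grow. So
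the $a$-spoiled cells of $B_1\times B_2$ can be enumerated from $n$, $t_1$,
$t_2$ and $a$. Describing $(x,y)$ by its rank in this enumeration, we get
\begin{equation}
\label{e:rank}
K(x,y)\le\max\{t_1+t_2-a,\;m+t_1,\;m+t_2,\;2m\}+c_1\log n
\end{equation}
for some constant $c_1$. We take $c_1$ large enough to serve
in~(\ref{e:sym}) as well, and we let $c=2c_1+2$.

By (i), (ii) and~(\ref{e:sym}), we have
$K(x,y)>m+\max(t_1,t_2)+c_1\log n$, and also $t_1\ge m$. Hence the maximum
in~(\ref{e:rank}) is attained by its first term. By (iii) and~(\ref{e:sym}),
$K(x,y)\ge t_1+t_2-\alpha-c_1\log n$. It follows that
$a\le\alpha+2c_1\log n$.

Consequently, $(x,y)$ is not $a$-spoiled for
$a=\lfloor\alpha+2c_1\log n\rfloor+1$. For any set $I$ of $t$ indices, the
cell matches a pattern on $I$ with levels $\max(\loss(i),0)$. Therefore
\[
\sum_{i\in I}\loss(i)<a+t\lambda_t\le\alpha+t\big(\log(L^2/t)+c\log n\big).
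\]
This proves (a). For (b), apply (a) to the $t$ largest losses.~\qed
\end{proof}

NOTE: Conditions (i) and (ii) hold if $K(x),K(y)\ge s$ and
$m\le s-\alpha-c\log n$. The function $f$ depends on neither $\alpha$ nor
$t$. The theorem does not say which outputs have small loss, so it does not
conflict with the impossibility results in~\cite{zim10a}.
\medskip

We turn to Theorem 2. Its part (a) shows that dependency among the outputs is
unavoidable even if they are not required to be random.

\begin{theorem}
\label{t:lower}
Let $\alpha$ and $t$ be computable integer functions of $n$, with
$0\le\alpha\le n$ and $1\le t\le L/2$, and let $D=\alpha/t+\log(L^2/t)$. Let
$f$ be a total computable function mapping two $n$-bit strings to $L$ strings
of length $m$. For every sufficiently large $n$ there are $x,y\in\zo^n$ such
that

(i) $K(x \mid y)$ and $K(y \mid x)$ are at least $n-\alpha-O(\log n)$, and

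(ii) $x$ and $y$ are at most $\alpha+O(\log n)$-dependent,

\noindent and whose outputs have the following properties.

(a) After any $t-1$ indices are removed, there remain $i\neq j$ with
\[
K(z_i)+K(z_j)-K(z_i,z_j)\ge\min\{D,K(z_i),K(z_j)\}-O(\log n).
\]

(b) At least $t$ outputs have loss at least $\min\{D,m/2\}-O(\log n)$.
\end{theorem}

\begin{proof}
Let
$b=\lfloor\alpha/t\rfloor+\lfloor\log(L^2/t)\rfloor-2\lceil\log n\rceil-5$,
so that $b=D-O(\log n)$. If $b\le0$, then (a) and (b) hold for all inputs,
and we take any pair with $K(x,y)\ge2n$. Assume that $b>0$. Put $p=2^{-b}$
and $\theta=2^{-\alpha/t}$. Then
\begin{equation}
\label{e:p}
p\ge32n^2t\theta/L^2 .
\end{equation}

Consider a random graph on $\zo^m$ in which each edge is present
independently with probability $p$. For a given input, two indices $i\neq j$
are \emph{linked} if $z_i=z_j$ or $\{z_i,z_j\}$ is an edge. The input is
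\emph{caught} if every set of $L-t+1$ indices contains a linked pair.

We claim that each input is caught with probability at least $2^{-\alpha-1}$.
There are two cases.

Suppose that $t\ge n$, so that $\theta\ge1/2$. A set of $L-t+1$ indices
either contains two equal outputs, or spans at least $L^2/8$ distinct
possible edges. By~(\ref{e:p}), it contains no linked pair with probability
at most $e^{-pL^2/8}\le e^{-2n^2t}$. There are at most $2^{nt}$ such sets. So
the input is caught with probability at least $1/2$.

Suppose that $t<n$. Take $t$ disjoint groups of $\lfloor L/t\rfloor\ge2$
indices each. A group either contains two equal outputs, or spans at least
$L^2/(16t^2)$ distinct possible edges. By~(\ref{e:p}) and concavity, it
contains a linked pair with probability at least
\[
1-e^{-2n\theta}\ge\theta(1-e^{-2n}).
\]
These $t$ events are increasing in the set of edges, so by Harris's
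inequality~\cite{har60} they are positively correlated. They all hold with
probability at least $\theta^t(1-e^{-2n})^t\ge2^{-\alpha-1}$. In that case
the input is caught, because removing $t-1$ indices leaves some group intact.
This proves the claim.

The expected fraction of caught inputs is thus at least $2^{-\alpha-1}$.
Hence, with probability at least $2^{-\alpha-2}$, this fraction is at least
$2^{-\alpha-2}$.

Call the graph \emph{sparse} if for all nonempty $B_1,B_2\subseteq\zo^m$, the
number of edges with one end in $B_1$ and the other in $B_2$ is less than
\[
6p|B_1||B_2|+3n(|B_1|+|B_2|).
\]
By~(\ref{e:chernoff}), the graph fails to be sparse with probability at most
\[
\sum_{b_1,b_2\ge1}2^{n(b_1+b_2)}2^{-3n(b_1+b_2)}\le2^{2-4n}<2^{-\alpha-2}.
\]
So some sparse graph catches at least $2^{2n-\alpha-2}$ inputs. We fix the
first such graph, which can be computed from $n$. By counting, some caught
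input has $K(x,y)\ge2n-\alpha-2$. By~(\ref{e:sym}), it satisfies (i) and
(ii).

To prove (a), let $i$ and $j$ be linked. If $z_i=z_j$, the inequality is
clear. Otherwise let $t_1=K(z_i)$ and $t_2=K(z_j)$, and let $B_1$ and $B_2$
be the sets of $m$-bit strings of complexity at most $t_1$ and $t_2$,
respectively. The pairs in $B_1\times B_2$ that are edges can be enumerated
from $n$, $t_1$ and $t_2$, and $(z_i,z_j)$ is one of them. Since the graph is
sparse,
\[
K(z_i,z_j)\le\max\{t_1+t_2-b,\;t_1,\;t_2\}+O(\log n).
\]
This is the inequality in (a).

To prove (b), let $d$ be the $t$-th largest loss, and remove $t-1$ indices
with the largest losses. By Lemma~\ref{l:loss}, the remaining outputs have
complexity at least $m-d-O(1)$ and are pairwise at most
$d+O(\log n)$-dependent. Then (a) gives $\min\{D,m-d\}\le d+O(\log n)$, which
implies (b).~\qed
\end{proof}

The two theorems together answer Question 2.

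\begin{corollary}
There is a constant $c'$ for which the following holds. Let $\alpha$, $d$ and
$m$ be computable integer functions of $n$ such that
\[
c'\log n\le\alpha,\qquad
\alpha+c'\log n\le d\le m/2-c'\log n,\qquad
m\le n-\alpha-c'\log n .
\]
Call $L$ \emph{attainable} if some computable function outputs $L$ strings of
length $m$, all with loss at most $d$, on every input that satisfies
(i)--(iii) of Theorem~\ref{t:upper}. Then some
$L\ge2^{(d-\alpha)/2-O(\log n)}$ is attainable, and every attainable $L$ is
at most $2^{(d-\alpha)/2+O(\log n)}$.
\end{corollary}
\begin{proof}
The first assertion is Theorem~\ref{t:upper}(b) with $t=1$. For the second,
we may assume that $L\ge2$. Apply Theorem~\ref{t:lower} with $t=1$ and with
$\alpha'=\alpha-c_2\lceil\log n\rceil$ in place of $\alpha$, for a large
constant $c_2$. If $c'$ is large enough, the resulting input satisfies
(i)--(iii) of Theorem~\ref{t:upper}. Thus
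$d\ge\min\{\alpha'+2\log L,\,m/2\}-O(\log n)$. Since $d\le m/2-c'\log n$, the
minimum is attained by its first term, and so
$2\log L\le d-\alpha+O(\log n)$.~\qed
\end{proof}

\section{Polynomial-time generation}
\label{s:poly}

This section contains the formal version of Theorem 3 and its proof.

\begin{theorem}
There is a constant $c$ such that the following holds for all rational
$0<\delta,\gamma<1$, with $m=\lfloor(1-\gamma)\delta n\rfloor$.

(a) There is $\eta>0$ with the following property. Let $t\le L$ be computable
in time polynomial in $n$, with $t\log(nL)\le\eta n$. Then there is a
function with $L$ outputs of length $m$, the $i$-th of which is computable
from $x,y,i$ in polynomial time, such that for every sufficiently large $n$,
if

\quad (i) $K(x)\ge\delta n$ and $K(y)\ge\delta n$, and

\quad (ii) $x$ and $y$ are at most $\alpha$-dependent, where
$\alpha\le\eta n$,

\noindent then fewer than $t$ outputs have loss greater than
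$\alpha/t+2\log L+c\log n$.

(b) For every positive integer $k$ there are $\eta>0$ and a polynomial-time
computable function with $L=n^k$ outputs of length $m$ such that for every
sufficiently large $n$, if

\quad (i) $K(x)\ge\delta n$ and $K(y)\ge\delta n$, and

\quad (ii) $x$ and $y$ are at most $\alpha$-dependent, where
$\alpha\le\eta n/\log^3n$,

\noindent then $\sum_{i\in I}\loss(i)\le\alpha+|I|(2\log L+c\log n)$ for
every $I\subseteq[L]$.
\end{theorem}

\begin{proof}
In both parts the function is a table from Lemma~\ref{l:poly}, and we use the
complexity test. Let $t_1=K(x)$, $t_2=K(y)$, and
$B_j=\{u\in\zo^n : K(u)\le t_j\}$ for $j=1,2$. By (i), these sets contain all
the strings that begin with $n-(s-g)$ zeros. Thus
$2^{s-g}\le|B_j|<2^{t_j+1}$.

Suppose that $(x,y)$ matches a pattern $\pi$ with $|\pi|\le n$ that belongs
to the class for which the table is built. By Lemma~\ref{l:poly}, at most
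$2^{t_1+t_2+2+4|\pi|-\wt(\pi)}$ cells of $B_1\times B_2$ match $\pi$. They
can be enumerated from $n$, $t_1$, $t_2$ and $\pi$. The pattern is described
by $|\pi|(2\log L+O(\log n))$ bits. Hence
\[
K(x,y)\le t_1+t_2-\wt(\pi)+|\pi|(2\log L+O(\log n)).
\]
By (ii) and~(\ref{e:sym}), $K(x,y)\ge t_1+t_2-\alpha-O(\log n)$. Therefore
\begin{equation}
\label{e:weight}
\wt(\pi)\le\alpha+|\pi|\lambda,\qquad\mbox{where }
\lambda=2\lceil\log L\rceil+c_3\lceil\log n\rceil
\end{equation}
and the integer $c_3\ge1$ depends only on the universal machine. We take
$c=c_3+2$.

For (a), we use class (1) with $D_0=\lceil\eta n/t\rceil+\lambda+1$. Since
$t\log(nL)\le\eta n$, we have $tD_0=O(\eta n)$, which is at most $\zeta n$
for small $\eta$. Suppose that $t$ outputs have loss greater than
$\alpha/t+\lambda$. Then $(x,y)$ matches a pattern of size $t$ whose levels
all equal $\lfloor\alpha/t\rfloor+\lambda+1\le D_0$. Its weight exceeds
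$\alpha+t\lambda$, which contradicts~(\ref{e:weight}).

For (b), we use class (2). Suppose that
$\sum_{i\in I}\loss(i)>\alpha+|I|(\lambda+\log n)$ for some set $I$. Remove
from $I$ the indices with $\loss(i)\le\lambda+\log n$. Among the remaining
ones, choose a minimal set $J$ with
\[
\sum_{i\in J}(\loss(i)-\lambda)>\alpha .
\]
Each term exceeds $\log n$, so by minimality $|J|\le\alpha/\log n+1$. Choose
integer levels $0\le d_i\le\loss(i)$, for $i\in J$, whose sum is
$\lfloor\alpha\rfloor+|J|\lambda+1$. The cell $(x,y)$ matches a pattern with
these levels. Its weight is $O(k(\alpha+\log n))$, which is at most
$\zeta n/\log^3n$ for small $\eta$. So the pattern belongs to class (2), and
its weight exceeds $\alpha+|J|\lambda$. This again
contradicts~(\ref{e:weight}).~\qed
\end{proof}

NOTE: In part (a) we have $t\le n$, so $2\log L=\log(L^2/t)+O(\log n)$. The
bound therefore matches Theorem~\ref{t:lower} whenever $t\le L/2$ and $\eta$
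is small enough. With $t=1$, it gives $2^{(d-\alpha)/2-O(\log n)}$ strings
with loss at most $d$, for $\alpha+O(\log n)\le d\le\eta n$.

\end{document}
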